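# The Tradeoff between Storage and Scenario Subproblems in High-Dimensional Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The *progressive hedging algorithm* (PHA) solves a convex stochastic program with $m$ scenarios to accuracy $\varepsilon$ with $O(m/\varepsilon)$ scenario subproblems. Its stochastic variants have cheap iterations, but still store a vector for every scenario. This paper determines the cost of storing less. We consider convex Lipschitz costs, bounded stagewise constraint sets and a uniform tree with a fixed even branching number, and ask only for a first-stage decision. Let $n$ be the number of variables per scenario, and suppose that $nm^{\mu}$ bits are available, where $0<\mu<1$ and $1/\mu$ is not an integer. We show that the optimal number of subproblems is $m\varepsilon^{-\lceil 1/\mu\rceil}$ up to powers of $\log m$, provided that $n$ exceeds an explicit polynomial in $m$ and $m^{-c}\le\varepsilon\le c/\log m$ for a small constant $c$. The lower bound holds for all randomized algorithms that access the costs through scenario subproblems. The upper bound is attained by a nested stochastic PHA. We also show that no such algorithm can guarantee the rate of PHA, in all dimensions and at all accuracies, while saving more than a polylogarithmic factor of its storage.

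**Keywords** Progressive hedging algorithm, multistage stochastic programming, nonanticipativity, memory constraints, oracle complexity.

**AMS 2010 subject classifications** 90C15, 90C25, 90C60, 68Q17

## 1. Introduction

Multistage stochastic programming (SP) models decisions that are taken while uncertainty unfolds. The number of scenarios grows exponentially with the number of stages, which limits a decomposition method in two ways: it must solve many subproblems, and it must remember their results. Mu and Yang [14] showed that the *progressive hedging algorithm* (PHA) keeps its convergence rate when each iteration treats only a random fraction of the scenarios. The variables of the other scenarios then wait in memory. This paper asks whether they could be discarded, and at what price.

We use the model of Rockafellar and Wets [16]. Decisions and observations alternate as
$$x_1\to\xi_1\to x_2\to\xi_2\to\cdots\to x_N\to\xi_N .$$
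Write $[b]=\{1,\dots,b\}$, where $b\ge2$. The scenario set is $\Xi=[b]^N$, and its $m=b^N$ elements are equally likely. A *node* of depth $j$ is a word $\nu\in[b]^j$, and a scenario *passes through* $\nu$ if it begins with $\nu$. The decision $x_j\in\Re^{n_j}$ is taken at a node of depth $j-1$, and $n=\sum_jn_j$.

Let $\mathcal N$ be the space of nonanticipative mappings $x(\cdot):\Xi\to\Re^n$, for which $x_j(\xi)$ depends only on $\xi_1,\dots,\xi_{j-1}$. Let $\mathcal C$ be the set of mappings with values in $X=X_1\times\cdots\times X_N$. The problem is
$$\min\{\mathbb E_\xi\, g(x(\xi),\xi)\mid x(\cdot)\in\mathcal C\cap\mathcal N\}.\tag{1.1}$$

**Assumption 1.** *Each $X_j$ is a compact convex set containing $0$, and $X$ lies in the Euclidean unit ball. Each $g(\cdot,\xi):\Re^n\to\Re$ is convex and $1$-Lipschitz.*

Let $V(x_1)$ be the value of (1.1) when the first decision is fixed at $x_1$. For $0<\varepsilon\le1$, we call $x_1\in X_1$ an *$\varepsilon$-solution* if $V(x_1)\le\min_{X_1}V+\varepsilon$. The output is thus a single vector, and its size does not force a large memory.

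Put
$$\kappa=\frac1{\sqrt b\,\varepsilon}.$$
For every integer $p\ge1$ we prove the following, with constants $C$ that depend only on $p$.

* If $p\le N$, an $\varepsilon$-solution can be found with $Cm\kappa^p$ subproblems and $Cnb^{\lceil N/p\rceil}\log(b/\varepsilon)$ bits (Theorem 6).
* Let $p<N$, $b$ be even, $\kappa\ge CN$ and $n\ge Cm^{1/p}\varepsilon^{-5}$. If $n\le M\le C^{-1}nb^{\lceil N/p\rceil-1}(N/\kappa)^4$, then every algorithm with $M$ bits needs $C^{-1}m(\kappa/N)^{p+1}$ subproblems (Theorem 13).

For fixed even $b$, high dimension and the range of $\varepsilon$ given in Theorem 14, these bounds form a staircase. With about $m$ stored vectors, about $1/\varepsilon$ sweeps over the scenarios suffice. With $m^{0.99}$ vectors one needs about $1/\varepsilon^2$ sweeps, and $m^{0.51}$ vectors do equally well. The exponent rises to $3$ below $m^{1/2}$, to $4$ below $m^{1/3}$, and so on.

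Section 2 defines the computational model and reviews earlier work. Section 3 presents a nested stochastic PHA, which is analyzed in Section 4. Section 5 constructs the hard programs, and Section 6 proves the lower bound and the tradeoff. Section 7 concludes.

## 2. PHA and its storage requirement

Given $\beta>0$, $x^k(\cdot)\in\mathcal N$ and $w^k(\cdot)\in\mathcal N^\perp$, PHA computes for every scenario
$$y^k(\xi)=\arg\min_{y\in X}\ g(y,\xi)+\langle w^k(\xi),y\rangle+\frac\beta2\|y-x^k(\xi)\|^2.\tag{2.1}$$
It then sets $x^{k+1}=\mathcal P_{\mathcal N}y^k$ and $w^{k+1}=w^k+\beta(y^k-x^{k+1})$.

The stochastic PHA of [14] solves (2.1) for a fraction $\theta$ of the scenarios, and its ergodic error after $k$ iterations is $O(1/(1+\theta k))$. This amounts to $O(m/\varepsilon)$ subproblems and order $m$ stored vectors, whatever $\theta$ is. The randomized and block-activated methods of [1, 3, 7] also keep variables for all scenarios. The stochastic approximation methods of Lan and Zhou [9] and of Zhang and Jaillet [21] need little storage, but the exponent of $1/\varepsilon$ in their polynomial bounds grows with $N$.

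To compare such methods we adapt the memory model of Woodworth and Srebro [19].

**Definition 2.** *A query is a pair $(\xi,\psi)$, where $\xi\in\Xi$ and $\psi$ is a closed proper convex function whose domain meets $X$. Its answer consists of the least-norm minimizer $y$ of $g(\cdot,\xi)+\psi$ over $X$, the value $g(y,\xi)$ and the set $\partial g(y,\xi)$.*

*An algorithm with $M$ bits has a state in $\{0,1\}^M$, initially zero. At each time $t=1,\dots,T$ it chooses a query as a function of the state, and then a new state as a function of the old state and the answer. Its output is a point of $X_1$ determined by the final state. All these functions may depend on $t$, $b$, $N$, $X$, $\varepsilon$ and a random seed. The algorithm is successful if, for all costs satisfying Assumption 1, it outputs an $\varepsilon$-solution with probability at least $1/2$.*

Queries include (2.1) with any penalty or metric, Lagrangian subproblems, and first-order evaluations, for which $\psi$ is the indicator of a point. Computation between queries is unrestricted, and the state may be encoded in any way. We denote by $\mathsf T(M)$ the least $T$ such that a successful algorithm with $M$ bits exists for every admissible $X\subset\Re^n$.

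Two lines of earlier work give lower bounds on storage. Ryu [17] and Malitsky and Tam [10] determined how many vectors a frugal resolvent splitting must keep. Their results concern fixed-point iterations built from linear combinations, with one evaluation of each resolvent per iteration. Lower bounds for arbitrary algorithms with limited memory were initiated by Marsden, Sharan, Sidford and Valiant [12] and developed further in, for example, [2, 13, 20]. These concern one function or set, accessed by a first-order or separation oracle, so a single exact minimization would solve their instances. We know of no earlier bound of this kind for scenario subproblems.

Our proofs use several known ideas. The iteration within one layer of our algorithm is a relative of Point-SAGA [5] and of the stochastic primal-dual hybrid gradient method [4]. The gain of $\sqrt b$ from sampling is known for finite sums [18]. The lower bound uses Nemirovski's staggered maximum [15] and a chain shared between two functions, as in [18]. Reconstructing what an algorithm has stored from its later queries follows the pebbling arguments of [6]. The division of time into intervals follows Hong and Kung [8], and nested periods also occur in [2]. The main new ingredient is a convex cost that forces an algorithm to exhibit the solution of a subtree many times, while each level of nesting costs only a constant factor in accuracy.

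## 3. A nested stochastic PHA

Let $p\le N$, and divide the stages into $p$ consecutive nonempty layers of at most $\lceil N/p\rceil$ stages each. The algorithm runs a stochastic PHA within one layer. It solves each subproblem by calling itself on the next layer, and discards the variables of a call when the call returns.

Let $U_j=X_1\times\cdots\times X_j$. For a node $\nu$ of depth $j$, let $V_\nu(y)$ be the optimal conditional expected cost at $\nu$ when $(x_1,\dots,x_j)=y$. This function is convex and $1$-Lipschitz on the whole space. For a scenario $\nu$ it equals $g(\cdot,\nu)$.

Suppose that a layer consists of the stages $j+1,\dots,j+h$, and that $\nu$ has depth $j$. Let $\mathcal L_\nu$ be the space of mappings $x:[b]^{h-1}\to\Re^{n_1+\dots+n_{j+h}}$, with inner product $b^{1-h}\sum_\omega x(\omega)^Ty(\omega)$. Let $\mathcal C_\nu$ consist of the mappings with values in $U_{j+h}$. Let $\mathcal N_\nu$ consist of the mappings whose first $j$ blocks are constant and whose block $j+i$ depends only on the first $i-1$ letters of $\omega$, for $i\in[h]$.

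For $x\in\mathcal N_\nu$, we write $x_\circ$ for the first $j$ blocks. At the root this vector is empty. Define
$$F_i(x)=b^{1-h}\sum_\omega V_{\nu\omega i}(x(\omega)),\qquad F=\frac1b\sum_{i\in[b]}F_i .$$
These functions are convex and $1$-Lipschitz. Moreover, $V_\nu(y)$ is the minimum of $F$ over all $x\in\mathcal N_\nu$ with $x_\circ=y$ whose last $h$ blocks are feasible.

Let $J\ge2$ be an integer and $\beta=\sqrt b$. Denote by $\operatorname{rd}$ the rounding of each coordinate toward zero to a multiple of $J^{-2}/\sqrt n$. It preserves $\mathcal N_\nu$, does not increase norms, and moves a vector by at most $J^{-2}$.

**Algorithm 3** (Nested stochastic PHA). *The procedure $\mathrm{Solve}(\nu,z)$ is defined as follows.*

1. *If $\nu$ is a scenario, return $\operatorname{rd}\big(\arg\min_{y\in X}g(y,\nu)+\frac\beta2\|y-z\|^2\big)$.*
2. *Otherwise set $r^0=0$ and $w_i^0=0$, $i\in[b]$, in $\mathcal L_\nu$. For $k=0,\dots,J-1$, let $\bar w^k=\frac1b\sum_iw_i^k$, draw $i_k\in[b]$ uniformly, and compute*
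$$\hat x^k=\arg\min_{x\in\mathcal C_\nu\cap\mathcal N_\nu}\ -\langle\bar w^k,x\rangle+\frac\beta2\|x_\circ-z\|^2+\beta\|x-r^k\|^2,\qquad x^k=\operatorname{rd}(\hat x^k),\tag{3.1a}$$
$$y^k(\omega)=\mathrm{Solve}\big(\nu\omega i_k,\ x^k(\omega)-w_{i_k}^k(\omega)/\beta\big),\qquad\omega\in[b]^{h-1},\tag{3.1b}$$
$$w_{i_k}^{k+1}=w_{i_k}^k+\beta(y^k-x^k),\qquad w_i^{k+1}=w_i^k\ \ (i\ne i_k),\qquad r^{k+1}=\tfrac12(x^k+y^k).\tag{3.1c}$$
3. *Let $\bar x=\frac1J\sum_kx^k$. If $\nu$ is the root, output the projection of the first block of $\bar x$ onto $X_1$. Otherwise return $\operatorname{rd}(\bar x_\circ)$.*

The algorithm starts at the root with an empty $z$. Step (3.1a) requires only averages and projections onto the sets $X_j$. The costs are accessed only in Step 1, which is a subproblem of the form (2.1).

## 4. Convergence analysis

By induction, all returned vectors and all values of $x^k$ and $r^k$ have norm at most $1$. Hence $\|w_i^k(\omega)\|\le2\beta k$, and every call has $\|z\|\le2J$.

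Call the depth $j$ *$\delta$-accurate* if, for every node $\nu$ of that depth, every $z$ with $\|z\|\le2J$ and every $u\in U_j$, the vector $y=\mathrm{Solve}(\nu,z)$ satisfies
$$\mathbb E\big[V_\nu(y)-V_\nu(u)+\beta\langle y-z,y-u\rangle\big]\le\delta.\tag{4.1}$$
The bracket is $6\beta J$-Lipschitz in $y$ on the unit ball, so rounding changes it by at most $6\beta/J$. The optimality condition in Step 1 therefore shows that the depth $N$ is $(6\beta/J)$-accurate.

The next two lemmas show that errors of the form (4.1) add up from layer to layer. In both, we fix a call at a node $\nu$ of depth $j$ and a point $x^*\in\mathcal C_\nu\cap\mathcal N_\nu$, and assume that the depth $j+h$ is $\delta$-accurate.

For the analysis, imagine that (3.1b) is carried out for every $i\in[b]$ before $i_k$ is drawn, with results $y_i^k$. Put $\Delta_i^k=y_i^k-x^k$, $\Delta^k=\Delta_{i_k}^k$ and
$$\Phi^k=\beta\|r^k-x^*\|^2+\frac1{2\beta}\sum_i\|w_i^k\|^2,\qquad H(x)=\beta\langle x_\circ-z,x_\circ-x^*_\circ\rangle .$$

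**Lemma 4.** *For $0\le k<J$,*
$$\mathbb E\Big[\frac1b\sum_iF_i(y_i^k)-F(x^*)+H(x^k)+\frac\beta4\|\Delta^k\|^2\Big]\le\delta+\frac{15\beta}J+\mathbb E[\Phi^k-\Phi^{k+1}].\tag{4.2}$$

*Proof.* Apply (4.1) conditionally to each inner call, with $u=x^*(\omega)$, and average over $\omega$. This gives
$$\mathbb E[F_i(y_i^k)-F_i(x^*)]\le\delta-\mathbb E\langle w_i^k+\beta\Delta_i^k,\ x^k-x^*+\Delta_i^k\rangle .$$
Since $i_k$ is uniform and independent of these variables, averaging over $i$ yields
$$\mathbb E\Big[\frac1b\sum_iF_i(y_i^k)-F(x^*)\Big]\le\delta-\mathbb E\langle\bar w^k+\beta\Delta^k,x^k-x^*\rangle-\mathbb E\langle w_{i_k}^{k+1},\Delta^k\rangle.\tag{4.3}$$
By (3.1c),
$$\langle w_{i_k}^{k+1},\Delta^k\rangle=\frac1{2\beta}\sum_i\big(\|w_i^{k+1}\|^2-\|w_i^k\|^2\big)+\frac\beta2\|\Delta^k\|^2.\tag{4.4}$$

The function $x\mapsto\langle2\beta(x-r^k)-\bar w^k,x-x^*\rangle+H(x)$ is nonpositive at $\hat x^k$, by optimality in (3.1a). On the unit ball of $\mathcal N_\nu$ its Lipschitz constant is at most $8\beta+2\beta J+\beta(3+2J)\le15\beta J$. Its value at $x^k$ is therefore at most $15\beta/J$. Using $\Delta^k=2(r^{k+1}-x^k)$, we obtain
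$$\begin{aligned}H(x^k)-\langle\bar w^k+\beta\Delta^k,x^k-x^*\rangle&\le2\beta\langle r^k-r^{k+1},x^k-x^*\rangle+\frac{15\beta}J\\&\le\beta\|r^k-x^*\|^2-\beta\|r^{k+1}-x^*\|^2+\frac\beta4\|\Delta^k\|^2+\frac{15\beta}J .\end{aligned}$$
Combining this with (4.3) and (4.4) proves (4.2). □

**Lemma 5.** *It holds that $\mathbb E[F(\bar x)-F(x^*)+H(\bar x)]\le\delta+18\beta/J$.*

*Proof.* Let $\bar y_i=\frac1J\sum_ky_i^k$, $W=\mathbb E\sum_i\|w_i^J\|^2$ and $D=\sum_k\mathbb E\|\Delta^k\|^2$. Sum (4.2), and use $\Phi^0\le\beta$ and the convexity of $F_i$ and $H$. Then
$$\mathbb E\Big[\frac1b\sum_iF_i(\bar y_i)-F(x^*)+H(\bar x)\Big]\le\delta+\frac{16\beta}J-\frac1J\Big(\frac W{2\beta}+\frac{\beta D}4\Big).\tag{4.5}$$
Since $b=\beta^2$,
$$J(\bar y_i-\bar x)=\beta w_i^J+\sum_k\big(1-b\,\mathbf 1[i_k=i]\big)\Delta_i^k .$$
The terms of the sum are martingale differences with second moments $(b-1)\mathbb E\|\Delta_i^k\|^2$. The Cauchy–Schwarz inequality gives
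$$\frac Jb\sum_i\mathbb E\|\bar y_i-\bar x\|\le\sqrt W+\beta\sqrt D\le\frac W{2\beta}+\frac{\beta D}4+\frac{3\beta}2 .$$
The claim follows from (4.5) and $F_i(\bar x)\le F_i(\bar y_i)+\|\bar y_i-\bar x\|$. □

**Theorem 6.** *Let Assumption 1 hold, $1\le p\le N$ and $J=\lceil62p\sqrt b/\varepsilon\rceil$. Then Algorithm 3 is successful. It solves at most $m(63p\kappa)^p$ subproblems of the form (2.1) and uses $O(p\,n\,b^{\lceil N/p\rceil}\log J)$ bits.*

*Proof.* The point $x'=\frac1J\sum_k\hat x^k$ belongs to $\mathcal C_\nu\cap\mathcal N_\nu$, and $\|x'-\bar x\|\le J^{-2}$. Replacing the last $h$ blocks of $\bar x$ by those of $x'$ shows that $V_\nu(\bar x_\circ)\le F(\bar x)+J^{-2}$. Given $u\in U_j$, choose $x^*$ with $x^*_\circ=u$ and $F(x^*)=V_\nu(u)$. Lemma 5 and the rounding estimate show that the depth $j>0$ is $(\delta+25\beta/J)$-accurate.

At the root, the output $x_1$ is within $J^{-2}$ of the first block of $x'$. Hence $V(x_1)\le F(\bar x)+2J^{-2}$, and
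$$\mathbb E\,V(x_1)-\min_{X_1}V\le(6+25p)\beta/J\le\varepsilon/2 .$$
Markov's inequality shows that the algorithm is successful. A call on a layer of $h$ stages makes $Jb^{h-1}$ inner calls, so the number of subproblems is $m(J/b)^p\le m(63p\kappa)^p$.

At most $p$ loops are in progress at any time. Each stores $z$, $x^k$, $2r^k$, the part of $y^k$ computed so far, the running sum of the $x^k$, and the $w_i^k/\beta$. These are $O(b^h)$ vectors on the rounding grid, each of norm at most $2J$. In grid units such a vector is integral and has $\ell_1$-norm at most $2J^3n$. There are at most $2^n\binom{n+2J^3n}{n}$ such vectors, so $O(n\log J)$ bits describe one. The loop counters and the indices $i_k$ are determined by the time and the seed. □

## 5. A family of hard programs

From now on $b$ is even and $1\le p<N$. Let $K$ be the largest even integer not exceeding $\kappa/(2^{p+3}N)$, and set
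$$\tau=2^{-p-4},\qquad\gamma=\frac\tau K,\qquad d=\frac n{3(p+1)} .$$
We now use $p+1$ layers. The first $p$ have heights $h_\lambda\in\{\lfloor(N-1)/p\rfloor,\lceil(N-1)/p\rceil\}$ with sum $N-1$, and $h_{p+1}=1$. Put
$$B_\lambda=b^{h_\lambda}/2,\qquad\ell_\lambda=\lfloor d/(B_\lambda K^3)\rfloor .$$
We assume $K\ge2$ and $\ell_\lambda\ge1$, which will follow from the hypotheses of Theorem 13.

The nodes of depth $h_1+\dots+h_{\lambda-1}$ are the *anchors* of layer $\lambda$. The *successors* of such an anchor $\nu$ are the nodes $\nu c$ with $c\in[b]^{h_\lambda}$. They are anchors of the next layer, or scenarios if $\lambda=p+1$. The *side* $\sigma\in\{0,1\}$ of $c$ is the parity of its first letter.

The plan is to join the successors by a bipartite graph. Each edge carries a chain of $K$ hidden vectors, which its two endpoints disclose alternately. An endpoint discloses its next vector only when it is shown a partial solution of its own subtree. An algorithm that cannot store these solutions must compute them repeatedly.

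Marcus, Spielman and Srivastava [11] proved that bipartite Ramanujan multigraphs exist for every degree at least $3$ and every number of vertices per side. We may thus fix a $K^2$-regular bipartite multigraph on the two sides of $[b]^{h_\lambda}$, whose biadjacency matrix has all nontrivial singular values at most $2K$. Its edge set $E=E_\lambda$ has $B_\lambda K^2$ elements. If a vertex set $Z$ has sides $Z_0,Z_1$ and $|Z|\le B_\lambda/K$, then the number of edges inside $Z$ is at most
$$\frac{K^2|Z_0||Z_1|}{B_\lambda}+2K\sqrt{|Z_0||Z_1|}\le2K|Z|.\tag{5.1}$$

For a word $\omega$ of length at most $h_\lambda$, let $E(\omega)$ be the set of edges with an endpoint that begins with $\omega$. Thus $E(\emptyset)=E$, and $|E(\omega)|$ depends only on the length $|\omega|$. If $|\omega|<h_\lambda$, then $E(\omega i)\subseteq E(\omega)$ and $|E(\omega i)|\ge|E(\omega)|/b$. Moreover, choosing $i\in[b]$ uniformly and then an edge of $E(\omega i)$ uniformly produces a uniform edge of $E(\omega)$. We call this the *averaging property*.

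Let $\nu$ be an anchor of layer $\lambda$ and $|\omega|<h_\lambda$. The decision at the node $\nu\omega$ is an array
$$x=(x_{e,k})_{e\in E(\omega),\,k\in[K]},\qquad x_{e,k}\in[-1,1]^{\ell_\lambda}.$$
After the sets $E(\omega)$ are enumerated, the feasible box depends only on the stage. A layer uses at most $d(1+2/b+2/b^2+\cdots)\le3d$ coordinates. We add unused coordinates, fixed at zero, to reach dimension $n$.

We give a decision path the norm $\big(\frac1N\sum_j\operatorname{rms}(x_j)^2\big)^{1/2}$, where $\operatorname{rms}$ is the root mean square of the entries of an array. After a rescaling of coordinates this is the Euclidean norm, and $X$ lies in its unit ball. We write $|x|_{E'}$ for the mean absolute value of the entries of $x$ that belong to the edges in $E'$.

For every anchor $\nu$ of layer $\lambda$, every $e\in E$ and every $k\in[K]$, draw an independent uniform *hidden vector* $v_{\nu,e,k}\in\{-1,1\}^{\ell_\lambda}$. Suppressing $\nu$, let
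$$\zeta_{e,k}(x)=v_{\nu,e,k}^Tx_{e,k}/\ell_\lambda,\qquad\zeta_e=(\zeta_{e,1},\dots,\zeta_{e,K}).$$
For the decision $x$ at $\nu$, define the *signal* and the *bonus*
$$S_\nu(x)=\frac1{|E|}\sum_{e\in E}(\zeta_{e,K}(x)-\gamma)_+,\qquad\alpha_\nu(x)=(S_\nu(x)-\tau)_+ .\tag{5.2}$$
The bonus of a scenario is the constant $1$. For $\sigma\in\{0,1\}$ let
$$\varphi_\sigma(\zeta,\alpha)=\max_{0\le j\le K}\Big\{\sum_{k=1}^j\big((-1)^{k+\sigma+1}\zeta_k-\gamma\big)+\alpha\,\mathbf 1[j\equiv\sigma]\Big\}.\tag{5.3}$$
All congruences are modulo $2$.

Suppose that $\xi$ passes through the anchor $\nu$ of layer $\lambda$ and through its successor $\nu c$, of side $\sigma$. Write $h=h_\lambda$, and let $x^{(i)}$ be the decision at $\nu c_1\cdots c_i$. Define
$$f_\lambda=\frac1{K^2}\sum_{e\in E(c)}\varphi_\sigma\big(\zeta_e(x^{(h-1)}),\alpha_{\nu c}\big)+K\sum_{i=1}^{h-1}\big|x^{(i)}-x^{(i-1)}\big|_{E(c_1\cdots c_i)},\tag{5.4}$$
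where $\alpha_{\nu c}$ is evaluated at the decision taken at $\nu c$ if $\lambda\le p$. Finally,
$$g(\cdot,\xi)=\frac1L\sum_{\lambda=1}^{p+1}2^\lambda f_\lambda,\qquad L=2^{p+2}\sqrt b\,NK\le\frac1{2\varepsilon}.\tag{5.5}$$

**Lemma 7.** *For every choice of the hidden vectors, the costs (5.5) are piecewise linear and satisfy Assumption 1. Every $\varepsilon$-solution has $S_\emptyset(x_1)>\tau$.*

*Proof.* The function $\varphi_\sigma$ is convex, piecewise linear and nondecreasing in $\alpha$. The bonuses are convex and piecewise linear, and hence so are the costs. Also, $\varphi_\sigma$ is $1$-Lipschitz in the $\ell_1$-norm.

Change one stage by an array of root mean square $\delta$. That stage occurs at most once in a bonus or as $x^{(i)}$ in a penalty, which contributes at most $K\delta$. It occurs once restricted to a fraction at least $1/b$ of its edges, which contributes at most $\sqrt bK\delta$. Thus changes of sizes $\delta_1,\dots,\delta_N$ alter $Lg$ by at most
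$$2^{p+2}\sqrt bK\sum_j\delta_j\le L\Big(\frac1N\sum_j\delta_j^2\Big)^{1/2}.$$
This proves the Lipschitz bound.

Consider the policy that plays $x_{e,k}=v_{\nu,e,k}$ at every node $\nu\omega$. Its penalties vanish, all $\zeta_{e,k}$ equal $1$, and all bonuses are at most $1$. Hence $\varphi_0\le1$, $\varphi_1\le0$ and $\mathbb Ef_\lambda\le1/2$. It follows that
$$L\min_{X_1}V\le2^{p+1}-1.\tag{5.6}$$

Now take any feasible nonanticipative policy and condition on reaching $\nu$. Replacing $x^{(h-1)}$ by $x^{(0)}$ in the first term of (5.4) changes that term by at most $K\sum_i|x^{(i)}-x^{(i-1)}|_{E(c)}$. The $i$th difference depends only on $c_1,\dots,c_i$. By the averaging property, this bound has the same expectation as the penalty in (5.4). Therefore
$$\mathbb E[f_\lambda\mid\nu]\ge\mathbb E_c\,\frac1{K^2}\sum_{e\in E(c)}\varphi_\sigma\big(\zeta_e(x^{(0)}),\alpha_{\nu c}\big).$$
In (5.3) choose $j=K$ if $\sigma=0$, and $j=K-1$ if $\sigma=1$. Given the side, the edge is uniform on $E$, so all correlations except the last cancel. Since $K\gamma=\tau$,
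$$\mathbb E[f_\lambda\mid\nu]\ge\mathbb E_c\,\alpha_{\nu c}-\tau-\frac1{2|E|}\sum_e\zeta_{e,K}(x^{(0)})\ge\mathbb E_c\,\alpha_{\nu c}-\frac12\alpha_\nu-2\tau .$$
Multiply by $2^\lambda$, take expectations and sum. The bonuses telescope, and we get
$$LV(x_1)\ge2^{p+1}-\alpha_\emptyset(x_1)-2\tau(2^{p+2}-2)>2^{p+1}-\alpha_\emptyset(x_1)-\tfrac12 .$$
If $S_\emptyset(x_1)\le\tau$, then $\alpha_\emptyset(x_1)=0$, and (5.6) gives $V(x_1)-\min_{X_1} V>1/(2L)\ge\varepsilon$. □

**Lemma 8.** (a) *Let $0\le\pi\le K$ and $\alpha\ge0$. If $\alpha=0$, or $\pi\equiv\sigma$, or $\pi=K$, then $\varphi_\sigma(\zeta,\alpha)$ does not depend on $\zeta_{\pi+1},\dots,\zeta_K$ as long as they lie in $(-\gamma,\gamma)$.*

(b) *If two finite convex costs agree near the point that a query returns for one of them, then the query has the same answer for both.*

*Proof.* (a) Every summand with $k>\pi$ in (5.3) is negative, and no later branch has a larger bonus term than the branch $j=\pi$. The maximum is thus attained at some $j\le\pi$.

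(b) The returned point $y$ is a local, hence global, minimizer of the second subproblem. The two solution sets are convex and coincide near $y$, so $y$ has least norm in both. Values and subdifferentials are determined locally. □

## 6. Complexity analysis

Fix an algorithm with $M$ bits and $T$ queries, and fix its seed. Append a query at time $T+1$, to an arbitrary fixed scenario, whose $\psi$ is the indicator of $(x_1,0,\dots,0)$, where $x_1$ is the output.

A query *passes through* $\nu$ if its scenario does. An anchor $\nu$ is *active* at time $t$ if the query passes through $\nu$ and $S_\nu\ge\tau$ at the returned point.

The following procedure restarts the algorithm from a given state. It answers the queries while reading the hidden vectors of one layer only gradually.

**Algorithm 9** (Replay). *The input is a layer $\lambda$, a time $t_0\le T+1$ and a state. The hidden vectors of all other layers are available. For each anchor $\nu$ of layer $\lambda$ and each edge $e$, set a counter $\pi(\nu,e)=0$. The vector $v_{\nu,e,k}$ is called open if $k\le\pi(\nu,e)$, and closed otherwise.*

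*Run the algorithm from the given state at times $t_0,\dots,T+1$. Answer a query $(\xi,\psi)$ that passes through $\nu$ and its successor $\nu c$, of side $\sigma$, as follows.*

1. *If $\lambda\le p$, let $g^0$ be $g(\cdot,\xi)$ with $\alpha_{\nu c}$ replaced by $0$, and compute $\mathrm{Answer}(g^0)$. If $S_{\nu c}<\tau$ at its point, give this answer and skip Step 2.*
2. *Increase $\pi(\nu,e)$ by one for every $e\in E(c)$ with $\pi(\nu,e)<K$ and $\pi(\nu,e)\not\equiv\sigma$. Each such increase is called an advance. Give $\mathrm{Answer}(g(\cdot,\xi))$.*

*The subroutine $\mathrm{Answer}(g')$ replaces all closed vectors by $0$ in $g'$ and answers the query for this surrogate cost. At the resulting point it tests, one at a time, whether*

* *$|\zeta_{e,K}(x^{(0)})|\ge\gamma$, for each closed $v_{\nu,e,K}$ with $e\in E$;*
* *$|\zeta_{e,k}(x^{(h_\lambda-1)})|\ge\gamma$, for each closed $v_{\nu,e,k}$ with $e\in E(c)$.*

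*At the first positive test, called a guess at $(\nu,e)$, it sets $\pi(\nu,e)=K$ and starts again. If all tests are negative, it returns the surrogate answer.*

**Lemma 10.** *A replay gives the true answer to every query. For $\lambda\le p$, it executes Step 2 only if $\nu c$ is active. If $\nu$ is active, then at least $\tau|E|$ of its counters equal $K$ once the query has been answered.*

*Proof.* The subroutine terminates, since each pair $(\nu,e)$ is guessed at most once. When it returns, all tested correlations lie in $(-\gamma,\gamma)$ on a neighborhood of its point. On that neighborhood the closed vectors do not affect $S_\nu$, by (5.2).

They do not affect $f_\lambda$ either, by Lemma 8(a). Indeed, in Step 1 the bonus is zero, and in Step 2 every $e\in E(c)$ has $\pi(\nu,e)\equiv\sigma$ or $\pi(\nu,e)=K$. The vectors of $\nu$ occur nowhere else in the cost. By Lemma 8(b), $\mathrm{Answer}(g')$ is the true answer for $g'$.

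The functions $g^0$ and $g(\cdot,\xi)$ agree on the open set $\{S_{\nu c}<\tau\}$. By Lemma 8(b), if the point returned for either function lies in this set, then the two answers coincide. This proves the first two claims.

Finally, at the returned point an edge with $\pi(\nu,e)<K$ contributes $0$ to the sum in (5.2), and any other edge contributes at most $1$. □

Call an anchor *remembered* in a replay if at least $\tau|E|/2$ guesses are made at it. We show next that a small state cannot cause many anchors to be remembered. Put
$$Q=3m^2K^{p+4},\qquad\Lambda=\frac{\tau^3d}{16K^3},\qquad a=\Big\lfloor\min_{\lambda\le p}\frac{B_\lambda}{2K}\Big\rfloor,$$
and assume for the moment that
$$\tau K\ge96,\qquad\gamma^2\ell_\lambda\ge4\ln(4Q)\ \text{ for all }\lambda,\qquad a\ge1,\qquad a\Lambda\ge2M.\tag{6.1}$$

**Lemma 11.** *Assume (6.1) and $T+1\le mK^{p+1}$. With probability greater than $1/2$ over the hidden vectors, both of the following hold.*

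(i) *Every replay, for every layer, starting time and state, has fewer than $a$ remembered anchors.*

(ii) *The root is not remembered in the replay of layer $1$ from time $1$ and the zero state.*

*Proof.* Fix the input of a replay and condition on the vectors of the other layers. There are at most $mK^2$ guesses. Hence at most $2(T+1)+mK^2\le3mK^{p+1}$ surrogate answers are computed. Each is followed by at most $mK^3$ tests, so there are at most $Q$ tests in all.

The course of the replay is determined by the vectors opened and the test results obtained so far. Given this history, the next test asks whether $|v^Ty|\ge\gamma\ell_\lambda$, for a specified closed vector $v$ and a specified $y\in[-1,1]^{\ell_\lambda}$. For uniform $v$, Hoeffding's inequality bounds the probability of this event by $\eta=2\exp(-\gamma^2\ell_\lambda/2)$. By (6.1),
$$2Q\eta\le\exp(-\gamma^2\ell_\lambda/4)\le1 .$$

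A history imposes separate conditions on the individual hidden vectors, and the only conditions on a closed vector are its earlier negative tests. Conditionally, $v$ is therefore uniform on a set of measure at least $1-Q\eta\ge1/2$. Each test is thus positive with conditional probability at most $2\eta$. A union bound over the positions of the positive tests gives, for $R>0$,
$$\mathbb P(\text{at least }R\text{ guesses})\le(2Q\eta)^{\lceil R\rceil}\le\exp(-\gamma^2\ell_\lambda R/4).$$
Take $R=i\tau B_\lambda K^2/2$ and use $\ell_\lambda\ge d/(2B_\lambda K^3)$. It follows that
$$\mathbb P(\text{at least }i\text{ anchors are remembered})\le\exp(-i\Lambda).\tag{6.2}$$

By (6.1), $d\ge K^3\ell_\lambda\ge4K^5\ln(4Q)/\tau^2$. Hence $\Lambda\ge2\ln(4Q)$ and $a\Lambda\ge M+\ln(4Q)$. The number of possible inputs is $(p+1)(T+1)2^M\le Q2^M$. By (6.2), statement (i) fails with probability at most $1/4$. Statement (ii) concerns a single input and fails with probability at most $\exp(-\Lambda)<1/4$. □

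Return to the actual run, and let $I$ be an interval of times. The *replay of layer $\lambda$ from $I$* starts at time $\min I$ with the state that the algorithm actually has before that query. By Lemma 10 it reproduces the actual run. An anchor of layer $\lambda$ is *rebuilt in $I$* if it is active at some time in $I$ and is not remembered in this replay.

**Lemma 12.** *Assume (6.1) and statement (i) of Lemma 11. If an anchor $\nu$ of layer $\lambda$ is rebuilt in $I$, then the number of queries in $I$ that pass through $\nu$ is at least*
$$T_\lambda=\prod_{i=\lambda}^{p+1}\frac{\tau Kb^{h_i}}{48}.$$

*Proof.* Consider the replay of layer $\lambda$ from $I$. By Lemma 10, at least $\tau|E|$ counters of $\nu$ reach $K$ during $I$. Fewer than $\tau|E|/2$ do so by a guess, and each of the others requires $K$ advances. Hence
$$\text{at least }\tau B_\lambda K^3/2\text{ advances are made at }\nu\text{ during }I.\tag{6.3}$$
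One query makes at most $K^2$ advances. For $\lambda=p+1$ we thus obtain at least $\tau Kb/4\ge T_{p+1}$ queries.

Let $\lambda\le p$, and assume the lemma for layer $\lambda+1$. Cut $I$ into consecutive pieces, ending a piece as soon as $2a$ distinct successors of $\nu$ have been active in it. Call such a piece *full*. Only the last piece can fail to be full.

Let $Z$ be the set of successors active in one piece, so that $|Z|\le2a\le B_\lambda/K$. By Lemma 10, every advance at $\nu$ in that piece is made by a query through a member of $Z$. Consecutive advances of an edge are made from opposite sides. An edge with exactly one endpoint in $Z$ therefore advances at most once, and there are at most $K^2|Z|$ such edges. By (5.1), at most $2K|Z|$ edges have both endpoints in $Z$, and each advances at most $K$ times. The piece thus contains at most $3K^2|Z|\le6aK^2$ advances.

By (6.3), the number of pieces is at least $\tau B_\lambda K/(12a)\ge\tau K^2/6\ge2$. Hence at least $\tau B_\lambda K/(24a)$ pieces are full.

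In the replay of layer $\lambda+1$ from a full piece, fewer than $a$ anchors are remembered. At least $a$ successors of $\nu$ are therefore rebuilt in that piece. Each of them receives at least $T_{\lambda+1}$ queries there, and these sets of queries are disjoint. The total is at least
$$\frac{\tau B_\lambda K}{24a}\cdot a\,T_{\lambda+1}=T_\lambda .\qquad\square$$

We can now prove the lower bound.

**Theorem 13.** *For every integer $p\ge1$ there is a constant $C=C(p)$ with the following property. Let $b$ be even, $N>p$, and*
$$\kappa\ge CN,\qquad n\ge Cm^{1/p}\varepsilon^{-5},\qquad n\le M\le\frac nC\,b^{\lceil N/p\rceil-1}\Big(\frac N\kappa\Big)^4.\tag{6.4}$$
*Then*
$$\mathsf T(M)\ge\frac mC\Big(\frac\kappa N\Big)^{p+1}.$$
*The bound holds already for a box $X$ and piecewise linear costs.*

*Proof.* We first verify (6.1) for large $C$. Since $\kappa/(2^{p+4}N)\le K\le\kappa/N$, we have $\tau K\ge96$.

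Since $\lfloor(N-1)/p\rfloor=\lceil N/p\rceil-1$, condition (6.4) gives $B_\lambda\ge CK^4M/(2n)$ for $\lambda\le p$. Hence
$$a\ge\frac{CK^3M}{8n}\ge1,\qquad a\Lambda\ge\frac{C\tau^3M}{384(p+1)}\ge2M .$$
It also follows that $K\le m$, so $\ln(4Q)\le(p+10)N\ln b$. Finally, $B_\lambda\le bm^{1/p}$ for all $\lambda$, and therefore
$$\frac{\gamma^2d}{B_\lambda K^3}=\frac{\tau^2d}{B_\lambda K^5}\ge\frac{C\tau^2b^{3/2}N^5}{3(p+1)}\ge8\ln(4Q).$$
This gives the condition on $\ell_\lambda$.

Suppose that $T+1<T_1=m(\tau K/48)^{p+1}$. Then Lemma 11 applies. On its event the root cannot be active at time $T+1$, since it would then be rebuilt in $[T+1]$, contrary to Lemma 12. By Lemma 7 the output is not an $\varepsilon$-solution.

Thus, for every seed, the algorithm fails with probability greater than $1/2$ over the hidden vectors. Averaging over the seed gives a fixed instance on which it fails with probability greater than $1/2$. A successful algorithm must therefore have $T\ge T_1-1\ge T_1/2$, which proves the bound for large $C$. □

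Suppose that (6.4) holds and that $M$ is also large enough to run Algorithm 3 with $p+1$ layers. Then Theorems 6 and 13 match within a factor $O(N^{p+1})$, and so within a constant when $N$ is fixed. For example, let $N=4$, let $b$ be even, and let $\kappa\ge C$ and $n\ge Cm\varepsilon^{-5}$ for a large absolute constant $C$. Then
$$\mathsf T(M)=\Theta(m\kappa^2)\quad\text{whenever}\quad Cb^2\log(b/\varepsilon)\le\frac Mn\le\frac{b^3}{C\kappa^4},$$
whereas $O(m\kappa)$ subproblems suffice with unrestricted storage. The last theorem treats trees with fixed branching and many stages.

**Theorem 14.** *Fix an even $b$.*

(a) *Let $0<\mu<1$, with $1/\mu$ not an integer, and let $p=\lfloor1/\mu\rfloor$. There is a constant $C=C(b,\mu)$ such that, if*
$$N\ge C,\qquad m^{-(1/p-\mu)/4}\le\varepsilon\le\frac1{CN},\qquad n\ge Cm^{1/p}\varepsilon^{-5},$$
*then*
$$\frac{m}{C\,(N\varepsilon)^{\lceil1/\mu\rceil}}\ \le\ \mathsf T(\lfloor nm^\mu\rfloor)\ \le\ \frac{Cm}{\varepsilon^{\lceil1/\mu\rceil}} .$$

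(b) *Let $q\ge1$ be real and $p=\lfloor q\rfloor$. For $N\ge p$ and all $n$ and $\varepsilon$, there is a successful algorithm with $O(m\varepsilon^{-q})$ queries and $O(nm^{1/p}\log(2/\varepsilon))$ bits. Conversely, for every $A\ge0$ there are constants $A'$ and $C$ such that, if $N\ge C$, $\varepsilon=N^{-A'}$ and $n\ge Cm^{1/p}\varepsilon^{-5}$, then every successful algorithm with at most $mN^A\varepsilon^{-q}$ queries uses more than $nm^{1/p}N^{-4A'}$ bits.*

*Proof.* We use the inequalities
$$b^{\lceil N/p\rceil}\le bm^{1/p},\qquad b^{\lceil N/p\rceil-1}(N/\kappa)^4\ge m^{1/p}(N\varepsilon)^4.\tag{6.5}$$

(a) We have $1/(p+1)<\mu<1/p$ and $\log(b/\varepsilon)=O(N)$. For large $N$, the storage thus suffices for Theorem 6 with $p+1$ layers, which gives the upper bound. Moreover, $m^{1/p}(N\varepsilon)^4\ge N^4m^\mu$. By (6.5), condition (6.4) holds, and Theorem 13 gives the lower bound.

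(b) The first claim is Theorem 6. For the second, choose $A'>1$ with $(A'-1)(p+1)>A+qA'$, which is possible because $q<p+1$. For large $N$, the value $M=\lfloor nm^{1/p}N^{-4A'}\rfloor$ satisfies (6.4), by (6.5). Hence $\mathsf T(M)=\Omega(mN^{(A'-1)(p+1)})$, which exceeds $mN^A\varepsilon^{-q}$ for large $N$. □

Since $N=\log_bm$, part (b) with $q<2$ answers the question of the introduction. A method that guarantees $O(\varepsilon^{-q})$ sweeps for some $q<2$, in all dimensions and at all accuracies, needs $mn/\operatorname{polylog}(m)$ bits on some instances. Up to logarithmic factors this is the storage of PHA and of the stochastic PHA of [14]. The conclusion holds for every sampling rule and every way of compressing or recomputing the multipliers.

## 7. Concluding remarks

Sampling and storage play different roles in scenario decomposition. In Algorithm 3, sampling reduces the number of sweeps per layer from order $1/\varepsilon$ to order $1/(\sqrt b\,\varepsilon)$, while the available storage determines how many layers are nested. In the range covered by Theorem 14, no algorithm in the model of Definition 2 improves on this scheme by more than powers of $\log m$.

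Three questions are not settled here. The hard programs have dimension at least $m^{1/p}\varepsilon^{-5}$, and the tradeoff in lower dimension is unknown. The storage thresholds of Theorems 6 and 13 differ by a factor of order $b(\kappa/N)^4\log(b/\varepsilon)$, so the shape of each step of the staircase is open. Finally, Theorem 13 does not apply when the tree is fixed and $\varepsilon\to0$, and it would be interesting to know whether the staircase persists there.

## REFERENCES

1. G. Bareilles, Y. Laguel, D. Grishchenko, F. Iutzeler, and J. Malick, *Randomized progressive hedging methods for multi-stage stochastic programming*, Ann. Oper. Res., 295 (2020), pp. 535–560.
2. M. Blanchard, *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems*, arXiv:2404.06720, (2024).
3. M. N. Bùi, *A block-activated decomposition algorithm for multi-stage stochastic variational inequalities*, arXiv:2509.26198, (2025).
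4. A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, *Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications*, SIAM J. Optim., 28 (2018), pp. 2783–2808.
5. A. Defazio, *A simple practical accelerated method for finite sums*, in Advances in Neural Information Processing Systems 29, (2016).
6. C. Dwork, M. Naor, and H. Wee, *Pebbling and proofs of work*, in Advances in Cryptology, CRYPTO 2005, pp. 37–54.
7. J. Eckstein, J.-P. Watson, and D. L. Woodruff, *Projective hedging algorithms for multistage stochastic programming, supporting distributed and asynchronous implementation*, Oper. Res., 73 (2025).
8. J.-W. Hong and H. T. Kung, *I/O complexity: the red-blue pebble game*, in Proceedings of the 13th ACM Symposium on Theory of Computing, (1981), pp. 326–333.
9. G. Lan and Z. Zhou, *Dynamic stochastic approximation for multi-stage stochastic optimization*, Math. Program., 187 (2021), pp. 487–532.
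10. Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program., 201 (2023), pp. 231–262.
11. A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families IV: bipartite Ramanujan graphs of all sizes*, SIAM J. Comput., 47 (2018), pp. 2488–2509.
12. A. Marsden, V. Sharan, A. Sidford, and G. Valiant, *Efficient convex optimization requires superlinear memory*, in Conference on Learning Theory, (2022).
13. M. Menart, A. Nikolov, and O. Shamir, *Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory*, arXiv:2607.24827, (2026).
14. Z. Mu and J. Yang, *Convergence analysis of a stochastic progressive hedging algorithm for stochastic programming*, Stat. Optim. Inf. Comput., 8 (2020), pp. 656–667.
15. A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.
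16. R. T. Rockafellar and R. J.-B. Wets, *Scenarios and policy aggregation in optimization under uncertainty*, Math. Oper. Res., 16 (1991), pp. 119–147.
17. E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program., 182 (2020), pp. 233–273.
18. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, (2016).
19. ———, *Open problem: the oracle complexity of convex optimization with limited memory*, in Conference on Learning Theory, (2019).
20. J. Yu and M. Blanchard, *Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems*, arXiv:2611.29320, (2026).
21. J. Zhang and P. Jaillet, *Efficient online mirror descent stochastic approximation for multi-stage stochastic programming*, arXiv:2506.15392, (2025).
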